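# A Tight Lower Bound for Optimistic Linear Programming in Episodic Finite-Horizon MDPs with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to learn a constrained Markov decision process (CMDP) is to keep a set of plausible transition laws for each state-action pair and to plan optimistically by linear programming. Kalagarla, Jain and Nuzzo showed that one such algorithm plays $\tilde{\mathcal O}(SAC^2H^2/\epsilon^2)$ episodes that are not $\epsilon$-optimal, for any number of constraints. Here $S$, $A$ and $H$ are the numbers of states, actions and steps, and $C$ bounds the number of successors of a pair. We show that the best guarantee obtainable by redesigning the sets is $\tilde\Theta(SACH^2/\epsilon^2)$. The lower bound covers every rule that builds the set of a pair from that pair's own observations. It survives cost-dependent sets, bonuses, objective perturbation and a common relaxation of the thresholds. For convergent rules that ignore the costs, a single constraint already forces exact planning to pay a factor $\min\{C,H\}$, up to a logarithm. The original algorithm attains the matching upper bound.

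## I. Introduction

Constrained Markov decision processes (CMDPs) [2] describe an agent that minimizes one expected cost while keeping others within budgets. A delivery robot, for instance, may minimize travel time subject to limits on battery use and on time spent in each crowded area. In such systems an action has few possible results, and the dynamics stay the same throughout an episode. A learning algorithm should profit from both facts.

The UC-CFH algorithm of Kalagarla, Jain and Nuzzo [1] does so. It pools the observations of a state-action pair over all time steps, builds a confidence set from them, and solves an optimistic linear program (LP). Its probably approximately correct (PAC) bound is $\tilde{\mathcal O}(SAC^2H^2/\epsilon^2)$, independently of the number $I$ of constraints. The lower bound inherited from unconstrained MDPs is $\Omega(SAH^2/\epsilon^2)$ [3]. Since [1] attributes part of this gap to the shape of its confidence sets, we ask how much of the gap any other choice of sets can close.

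**Contribution.** We show that exactly one factor of $C$ can be removed. We call an algorithm a *local planner* if each pair builds its set from its own observations and the policy solves the optimistic LP. Such a planner plays $\Omega(\Gamma\, SAH^2/\epsilon^2)$ suboptimal episodes in the worst case, with $\Gamma$ as follows.

| Rule for the sets | Allowed changes to the LP | $\Gamma$ |
|---|---|---|
| may depend on the costs | bonuses, perturbation, threshold shift | $\min\{C,\log I\}$ |
| ignores the costs | perturbation | $\min\{C,I\}$ |
| ignores the costs and converges | none | $\min\{C,H/\log(H/\epsilon)\}$, with $I=1$ |

We do not assume that the sets contain the true law. We also prove that UC-CFH itself is linear in $C$. The last row shows that, when $C\ge H$, one constraint removes essentially all of the advantage of $H^2$ over $H^3$ that pooling was meant to provide. These results are limits of a method, and we do not claim them as minimax bounds over all algorithms.

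**Related Work.** Dann and Brunskill [3] obtain $\tilde{\mathcal O}(SACH^2/\epsilon^2)$ without constraints. For CMDPs, the optimistic LP has regret bounds that contain the support size [4] and a PAC bound of order $S^2AH^2/\epsilon^2$, up to logarithms [5]. Our upper bound refines the latter from $S$ to $C$. Our lower bounds show that its second factor of $S$ is unavoidable for local planners.

Bounds whose leading term is free of the support size use other tools. Azar et al. [6] use value-dependent bonuses in unconstrained MDPs. For one constraint, primal-dual methods give the optimal rate with a simulator [7] and $\tilde{\mathcal O}(SAH^3/\epsilon^2)$ episodes online [8]. The authors of [8] observe that solving the empirical CMDP directly creates correlations that obstruct the analysis. We know of no earlier lower bound that applies to all constructions of the sets.

The closest negative results concern other questions. Osband and Van Roy [9] argue that standard confidence sets are too wide in unconstrained MDPs. Extra dimension factors are necessary when a separate policy must be returned for each of many rewards [10], [11], whereas here a single policy is required. Our one-constraint example is related in spirit to the overfitting of exact empirical risk minimization in convex optimization [12]. We use Paninski's perturbations of the uniform law [13], the random-codebook idea of Wyner [14], and a total-variance argument as in [3].

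## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\Delta_Y$ for the distributions on $Y$. A state-action pair is denoted by $x$, and its *row* is $p_x=p(\cdot|x)$. The symbol $\Omega$ hides absolute constants. The symbol $\tilde{\mathcal O}$ also hides logarithms of $S,A,H,1/\epsilon$ and $1/\delta$.

### B. Finite-Horizon Constrained MDPs

We use the model of [1]. Episodes have $H$ steps and start at $s_1$. The kernel $p$ is stationary and unknown. Each row is supported on a known set $Succ(x)$ of at most $C\le S$ states. The objective costs $c_h(x)\in[0,1]$, the constraint costs $d_{i,h}(x)\in[0,1]$ and the thresholds $l_i$, $i\in[I]$, are known.

Policies are Markov, randomized and time-dependent. Let $V^\pi(f,p)$ be the expected total of a cost $f$ under policy $\pi$ and kernel $p$; we omit $p$ when it is the true kernel. We assume that some policy satisfies $V^\pi(d_i)\le l_i$ for all $i$, and let $V^*$ be the least objective value among such policies.

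### C. Optimistic Planning

Given nonempty compact convex sets $B(x)\subseteq\Delta_{Succ(x)}$, the planning problem is

$$\min_{\pi,\ \tilde p_h(\cdot|x)\in B(x)} V^\pi(c,\tilde p)\quad\text{s.t.}\quad V^\pi(d_i,\tilde p)\le l_i\quad\forall i\in[I].\tag{1}$$

We call $(\pi,\tilde p)$ a *plan*. In state-action-state occupancy measures, (1) is a linear problem over a compact convex set, and it is an LP when the sets are polytopes [1], [4]. The occupancy measure does not determine the policy at a state and step of planned probability zero. We use the uniform distribution there.

## III. The Learning Problem

Fix $\epsilon\in(0,1]$. An episode is a *mistake* if its policy has $V^\pi(c)>V^*+\epsilon$, or $V^\pi(d_i)>l_i+\epsilon$ for some $i$. We give each pair an infinite sequence of independent samples from its row, of which the $n$th visit reveals the $n$th. Let $N(x)$ be the current number of visits to $x$.

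A **local planner** has two ingredients for each pair $x$:

1. Sets $B_n(x)$, $n\ge0$, where $B_n(x)$ is a function of the first $n$ samples of $x$.
2. A count $n(x)\le N(x)$, which is a function of the *record* of $x$. The record lists the successors seen at $x$ in each past episode that visited $x$.

Both may also depend on $x$, $Succ(x)$, the problem sizes, $\epsilon$, $\delta$, the costs, the thresholds and a random seed drawn before learning. In each episode the planner plays an optimal solution of (1) with $B(x)=B_{n(x)}(x)$. It may act arbitrarily if (1) is infeasible, which never happens in our examples.

We use three properties of a local planner.

- It is **sound** if, in every feasible CMDP of the given sizes and however ties in (1) are broken, it makes finitely many mistakes with probability at least $15/16$.
- It is **cost-blind** if its sets and counts do not depend on the costs or thresholds.
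- It **settles** if there is a finite $N_1$ with the following property. In every CMDP of the given sizes, with probability at least $9/10$, all points of $B(x)$ are within $\ell_1$ distance $\epsilon/(CH)$ of $p_x$ whenever $N(x)\ge N_1$.

We also consider three changes to (1). A **perturbation** adds at most $\epsilon/H$ in absolute value to each objective cost. A **shift** adds a common amount in $[-\epsilon,\epsilon]$ to all thresholds. Both are chosen before learning, from the seed, sizes, costs and thresholds, as in [7]. **Bonuses** let each pair with more than one successor add arbitrary real numbers to its own costs, as a function of the same information as its count.

*The UC-CFH algorithm.* Let $\bar p$ be the empirical row from $n$ samples. UC-CFH takes for $B_n(x)$ the distributions $q$ with

$$|q(y)-\bar p(y)|\le\sqrt{\frac{2\bar p(y)(1-\bar p(y))L}{\max\{1,n\}}}+\frac{7L}{3\max\{1,n-1\}}\quad\text{for all }y,$$

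where $L=\tilde{\mathcal O}(1)$. After an episode it resets $n(x)$ to $N(x)$ if $N(x)-n(x)\ge\max\{mw_{\min},n(x)\}$ and $n(x)<SmH$. Here $w_{\min}=\epsilon/(4HSA)$, and for $H\ge4$ and $S\ge2$ the value of $m$ in [1] satisfies

$$2^{17}C^2H^2L/\epsilon^2\le m=\tilde{\mathcal O}(C^2H^2/\epsilon^2).$$

We restrict the sets to $Succ(x)$, as the analysis in [1] does, and we refresh all pairs that meet the update condition. Lemma 2 of [1] states that, with probability at least $1-\delta/2$, every set used contains the true row. For $\delta\le1/16$, UC-CFH is cost-blind, is sound by Theorem 2 below, and settles by Lemma 5.

## IV. The Hard CMDPs

*Common parts.* Let $D=\lfloor\log_2S\rfloor-1$ and take a complete binary tree with $D$ levels. It uses fewer than $S/2$ states. At an inner node, action 1 moves left and all other actions move right. A *port* is a pair consisting of a leaf and an action. There are more than $SA/8$ ports, and a policy can realize any distribution on them.

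All ports, or all but two, are called *arms*. Let $M$ be the number of arms. Given $k$ and $\alpha$, take $K=2k$ *outcome* states $Y=[k]\times\{\pm1\}$ and define

$$p_v(j,\sigma)=\frac{1+\alpha\sigma v(j)}{2k},\qquad v\in\{\pm1\}^k.\tag{2}$$

Unused states are unreachable. Constraints are repeated if necessary, so that there are exactly $I$.

*One-pass CMDPs.* The episode starts at the root. The outcomes and three further states $g_0,g_1,g_2$ are absorbing. Two *reference ports* lead to $g_0$ and $g_1$. Costs vanish in the tree and depend only on the state, so they accrue for $W=H-D$ steps. Set $\alpha=64\epsilon/W$.

In a *crowded* CMDP, all arms have the same row $p_v$. In a *lone* CMDP, one arm $x$ has row $p_v$ and all other arms have successor set $\{g_2\}$. We use two families of costs.

**Family (a).** Let $k=\lfloor C/20\rfloor$ and $J=\min\{I,\lfloor e^{k/16}\rfloor\}$, and take the sign vectors $u_1,\dots,u_J$ of Lemma 2. All thresholds are $W/2$, and the costs are:

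| | $g_0$ | $g_1$ | $g_2$ | $(j,\sigma)$ |
|---|---|---|---|---|
| $c$ | $1$ | $0$ | $1$ | $1/2-3\alpha/8$ |
| $d_i$ | $0$ | $1$ | $1$ | $(1+\sigma u_i(j))/2$ |

Crowded CMDPs use $v=u_i$ for some $i$. Lone CMDPs use $v=-u_i$ for some $i$.

**Family (b).** Let $k=\lfloor\min\{C,I\}/20\rfloor$.

- A lone CMDP has $c=0$ on $Y$ and $c=1$ on $g_0,g_1,g_2$. It has one constraint for each $y\in Y$, with threshold $Wp_v(y)$. Its cost is $1$ at $y$, $0$ at the other outcomes, and $p_v(y)$ at $g_0,g_1,g_2$.
- A crowded CMDP has zero constraint costs and thresholds. For a sign vector $u$, its objective cost is $(1-\sigma u(j))/2$ at $(j,\sigma)$ and $1/2-3\alpha/16$ at $g_0,g_1,g_2$.

*The two-pass CMDP.* This example has one constraint. The agent draws an outcome, decides whether to spend budget, and then draws a second outcome. The second draw makes spending look most valuable at outcomes whose probability is underestimated. Set

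$$\ell=\lceil20\ln(H/\epsilon)\rceil,\quad k=\Big\lfloor\frac{\min\{C,H/\ell\}}{20}\Big\rfloor,\quad W=\lfloor H/2\rfloor,\quad\alpha=\frac{256\epsilon}{W},\quad\rho=\frac{\alpha}{16K}.$$

Every port $x$ is an arm, with row $p_x=p_{v_x}$ for its own sign vector $v_x$. We add the start $s_1$, an absorbing sink, choice states $\mathrm{ch}(y)$, and waiting states $\mathrm{wt}(y,b)$ for $y\in Y$ and $b\in\{0,1\}$.

| State | Action 1 leads to | Other actions lead to |
|---|---|---|
| $s_1$ or $\mathrm{wt}(y,b)$ | the root | the same state |
| $y$ | $\mathrm{ch}(y)$ | the sink |
| $\mathrm{ch}(y)$ | $\mathrm{wt}(y,1)$ | $\mathrm{wt}(y,0)$ |

A *pass* starts at step $t$ if the agent moves to the root at that step. It then pulls an arm at step $t+D$ and is at an outcome at step $t+D+1$.

Let $T=D+\ell+3$. During the *window* of steps $T,\dots,T+W-1$, the constraint cost is $0$ at the states $\mathrm{wt}(y,0)$ and $1$ elsewhere. It is $0$ outside the window. The threshold is $W/4$.

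Give $s_1$ the *block* of steps $1,\dots,\ell$. Give the $2K$ waiting states disjoint blocks of $\ell$ consecutive steps directly after the window. The following moves are *illegal*:

- leaving $s_1$ or a waiting state before its block, or staying there at the last step of its block;
- taking an action other than 1 at an outcome before step $T$;
- taking action 1 at an outcome from step $T$ on.

A legal trajectory therefore makes one pass, spends the window at a waiting state, makes a second pass, and stops.

We specify the objective through rewards $R_h$, with parameters $\xi_r\in[-1,1]^Y$, $\omega_{x,r}\in[0,\rho]$ and $\eta\in(0,1]$. A pass that starts at the $r$th step of a block earns $\omega_{x,r}-\langle p_x,\xi_r\rangle$ at arm $x$ and $\xi_r(y')$ at outcome $y'$. Under a planned row $q$, its expected reward is the *score*

$$\phi(x,r,q)=\omega_{x,r}+\langle q-p_x,\xi_r\rangle.$$

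A pass in the block of $\mathrm{wt}(y,1)$ also earns $\eta(2+p_x(y))$ at arm $x$ and $-\eta$ at outcome $y$. This adds $\eta(2+p_x(y)-q(y))$ in expectation. Each illegal move earns an additional $-55H$, and there are no other rewards. Finally, $c_h=(5-R_h)/(10+55H)\in[0,1]$, so minimizing cost is the same as maximizing reward.

We can now state the results.

**Theorem 1.** *Let $A\ge2$, $C\le S$ and $H\ge8\log_2S$. Let $C$ and $H$, and in (a) and (b) also $I$, exceed a sufficiently large absolute constant. In each case below there is a feasible CMDP on which the planner makes $\Omega(\Gamma\,SAH^2/\epsilon^2)$ mistakes with probability at least $2/3$.*

*(a) For a sound local planner, possibly with bonuses, a perturbation and a shift, $\Gamma=\min\{C,\log I\}$.*

*(b) For a sound cost-blind local planner, possibly with a perturbation, $\Gamma=\min\{C,I\}$.*

*(c) For a cost-blind local planner that settles, and $I=1$, $\Gamma=\min\{C,H/\ell\}$, provided that this number is at least $160\ell$.*

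The costs in (a) and (b) are stationary. The CMDPs in (a) and (c) have a policy that satisfies every constraint with slack $\Omega(H)$.

**Theorem 2.** *Let $H\ge4$ and $S\ge2$. For any number of constraints, UC-CFH makes $\tilde{\mathcal O}(SACH^2/\epsilon^2)$ mistakes with probability at least $1-\delta$.*

Thus, among local planners, the best PAC bound that holds for every $I$ is $\tilde\Theta(SACH^2/\epsilon^2)$.

## V. PAC Analysis

Parts (a) and (b) compare two CMDPs. Soundness prevents the planner from abandoning the only useful arm of a lone CMDP. By locality, it then cannot abandon the useless arms of a crowded one. Part (c) shows that the LP seeks out poorly estimated arms and overspends on them. The technical lemmas are proved in Section V-C.

### A. Proof of Theorem 1

**Part (a).** Let $n_0=\lfloor\ln J/(2\alpha^2)\rfloor$. By (2),

$$\mathbb E_{p_v}[c+d_i]=1+\frac\alpha2\Big(\frac{\langle u_i,v\rangle}{k}-\frac34\Big).\tag{3}$$

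*Lone CMDPs.* By Lemma 2, (3) is at most $1-\alpha/8$ for every $i$. Let $\bar d=\max_i\mathbb E_{p_v}d_i$. The policy with weights $1/2$, $\bar d/2$ and $(1-\bar d)/2$ on $x$, $g_0$ and $g_1$ is feasible. Hence
$$V^*\le W/2-W\alpha/16=W/2-4\epsilon.$$
A policy with weight $w$ on $x$ has $V^\pi(c)+V^\pi(d_1)\ge W(1-w)$. It is therefore a mistake unless $w\ge2\epsilon/W$.

*Crowded CMDPs.* Let $v=u_i$. Equal weights on the reference ports show that $V^*\le W/2$. A policy with total weight $w$ on the arms has $V^\pi(c)+V^\pi(d_i)=W+8\epsilon w$, so it is a mistake if $w>1/4$. If $w\le1/4$ and one reference port is unused, the other has weight at least $3/4$. Then $V^\pi(c)$ or $V^\pi(d_i)$ is at least $3W/4$, again a mistake. Thus every policy that omits a reference port is a mistake.

*Live arms.* Fix the seed, and write the shifted threshold as $\tau W$. We may assume that a plan takes a cheapest action at every inner node or absorbing state where several actions have the same successor. Once the planned rows are fixed, all planned costs are then linear in the distribution $\mathbf w$ on ports.

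Let $\mathbf w^0$ put weights $1-\tau$ and $\tau$ on $g_0$ and $g_1$. It meets every constraint with equality. It is also the best plan that uses no stochastic arm, since a port to $g_2$ is dominated by the port to $g_1$. Call $x$ *live* if some feasible plan that uses only $x$ and the reference ports is strictly better than $\mathbf w^0$.

Each arm is visited at most once per episode. Whether $x$ is live after $n$ visits is therefore a function of the seed and its first $n$ samples. This function is the same in the lone CMDPs for $x$ and in the crowded CMDPs.

In a lone CMDP, $\mathbf w^0$ is optimal whenever $x$ is not live. In a crowded CMDP with a live arm, every optimal $\mathbf w$ is strictly better than $\mathbf w^0$. Suppose that such a $\mathbf w$ used both reference ports. For small $t>0$, the vector $\mathbf w+t(\mathbf w-\mathbf w^0)$ would be a distribution with a smaller objective. It would be feasible because all constraints are tight at $\mathbf w^0$. This is a contradiction, so every episode with a live arm is a mistake.

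*Counting.* Let $F_x$ be the event that $x$ is not live after $n$ samples, for some $n\le n_0$. Lemma 1 gives $\Pr_{-u_i}(F_x)\le1/16$ for every $i$. Lemma 2 then gives
$$\frac1J\sum_i\Pr\nolimits_{u_i}(F_x)\le1/8.$$
Hence, in some crowded CMDP, the expected fraction of arms for which $F_x$ occurs is at most $1/8$. With probability at least $3/4$, at least $M/2$ arms stay live through their first $n_0$ visits. An episode visits at most one arm, so the first $\lfloor Mn_0/2\rfloor$ episodes are all mistakes. Since $M=\Omega(SA)$ and $n_0=\Omega(\min\{C,\log I\}H^2/\epsilon^2)$, part (a) follows.

**Part (b).** Let $n_0=\lfloor k/(128\alpha^2)\rfloor$. Let $\mathcal T_x$ consist of the sign vectors $v'$ such that $p_{v'}$ lies in the set used for $x$ after $n$ visits, for every $n\le n_0$. By cost-blindness, $\mathcal T_x$ is the same function of the seed and samples in all CMDPs of the family.

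In a lone CMDP, $V^*=0$, and a policy is a mistake unless it pulls $x$ with probability at least $1-\epsilon/W$. A feasible plan that uses $x$ with row $q$ must satisfy $q(y)\le p_v(y)$ for all $y$, so $q=p_v$. Lemma 1 therefore gives $\Pr_v(v\in\mathcal T_x)\ge15/16$ for every $v$.

Draw $u$ and $v$ independently and uniformly. By Lemma 3,
$$\Pr\big(v\in\mathcal T_x,\ |\mathcal T_x|\le e^{-k/64}2^k\big)\le e^{-k/256}.$$
For a fixed nonempty set $\mathcal T$, the two tails of the bounded-differences inequality, applied to Hamming distance, give
$$\Pr(u\in\mathcal T)\,\Pr(\mathrm{dist}(u,\mathcal T)\ge k/4)\le e^{-k/16}.$$

Call $x$ *tempting* if $\langle u,v\rangle\le k/4$ and some $v'\in\mathcal T_x$ has $\langle u,v'\rangle\ge k/2$. Since $u$ is independent of $\mathcal T_x$, the probability that $x$ is not tempting is at most
$$1/16+e^{-k/256}+e^{-3k/64}+e^{-k/32}\le1/8.$$
Hence, for some fixed $(u,v)$, at least $M/2$ arms of the crowded CMDP are tempting with probability at least $3/4$.

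A reference port costs $W(1/2-3\alpha/16)$. A tempting arm with at most $n_0$ visits offers a planned cost of at most $W(1/2-\alpha/4)$. This is smaller by $4\epsilon$, so despite the perturbation every optimal plan uses only arms. The true cost of every arm is at least $W(1/2-\alpha/8)$, which exceeds the reference cost by $4\epsilon$. As before, the first $\lfloor Mn_0/2\rfloor$ episodes are mistakes.

**Part (c).** The assumptions give $k\ge8\ell$, $\alpha\le1/10$ and $\epsilon/(CH)\le\rho\le1$. The construction fits, because $4K+2\le S/2$ and $W+2D+(2K+1)\ell+3\le H$. Draw all $v_x$, $\xi_r$ and $\omega_{x,r}$ independently and uniformly, and let $n_0=\lfloor k/(16\alpha^2)\rfloor$.

*Hard arms.* By cost-blindness, the sets $B_n(x)$ are independent of the $\xi_r$ and $\omega_{x,r}$. The support function of a compact convex set is differentiable almost everywhere. Thus, almost surely, $\langle\cdot,\xi_r\rangle$ has a unique maximizer $q_{x,n,r}$ on each $B_n(x)$. Let $q_{x,n,0}$ be the lexicographically least point of $B_n(x)$. Call $x$ *hard* if, for every $n\le n_0$,

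$$\min_{0\le r\le\ell}\|q_{x,n,r}-p_x\|_1\ge\alpha/4\quad\text{and}\quad\max_{r\in[\ell]}\langle q_{x,n,0}-p_x,\xi_r\rangle>2\rho.\tag{4}$$

By Lemma 3, each distance condition fails with probability at most $e^{-k/32}$. For a fixed $e\ne0$, the variable $\langle e,\xi_r\rangle$ is symmetric with density at most $1/(2\|e\|_\infty)$. It therefore exceeds $\|e\|_\infty/2$ with probability at least $1/4$. If $\|e\|_1\ge\alpha/4$, then $\|e\|_\infty/2\ge2\rho$. Using $n_0+1\le(H/\epsilon)^3$, we get
$$\Pr(x\text{ is not hard})\le(n_0+1)\big[(\ell+1)e^{-k/32}+(3/4)^\ell\big]\le1/40.$$
With probability at least $0.95$, at least $M/2$ arms are hard.

*Choice of $\eta$.* The offsets $\omega_{x,r}$ break ties between different $(x,r)$. So, almost surely, the score has a unique maximizer for every vector of counts. Lemma 4 then supplies a positive $\eta_0$ for each such vector. Call an episode *regular* if the maximizer is unique and $\eta\le\eta_0$ for its counts.

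Only finitely many count vectors can occur in the first $MN_1+1$ episodes, and their values of $\eta_0$ do not depend on $\eta$. We fix $\eta$ so small that all these episodes are regular with probability at least $0.95$.

*Counting.* Assume these two events and the settling event. While some hard arm has at most $n_0$ visits, the maximal score exceeds $2\rho$ by (4). An arm with $N_1$ or more visits has score at most $2\rho$. By Lemma 4(i), the episode therefore pulls an arm with fewer than $N_1$ visits. This can happen at most $MN_1$ times, so within $MN_1$ episodes every hard arm receives more than $n_0$ visits.

Call a pull *early* if its arm is hard and had at most $n_0$ visits at the start of the episode. There are at least $Mn_0/2$ early pulls, all in regular episodes. By Lemma 4(ii) and (iii), a regular episode that is not a mistake pulls only $x^*$, and has $\|q^*-p_{x^*}\|_1<\alpha/4$. By (4), it contains no early pull. Hence all early pulls occur in mistakes.

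Whether an episode is a regular mistake is determined when it starts. By Lemma 4(i), the first $G=\lfloor Mn_0/60\rfloor$ regular mistakes contain at most $3G$ pulls in expectation. They contain $Mn_0/2$ or more pulls with probability at most $0.1$. Altogether, there are more than $G$ mistakes with probability at least $0.7$. By averaging, the same holds for some fixed choice of the $v_x$, $\xi_r$ and $\omega_{x,r}$. Finally, $G=\Omega(kSAH^2/\epsilon^2)$. ∎

### B. Proof of Theorem 2

Assume that all sets used contain the true rows. The true optimal policy is then feasible in (1) with the true kernel. A mistake therefore implies $V^\pi(f,p)-V^\pi(f,\tilde p)>\epsilon$ for one of the costs $f$.

At the start of an episode, call a pair *rare* if $N(x)<N_0:=2mw_{\min}+H$. Call any other pair *frozen* if $n(x)\ge SmH$, and *active* otherwise. The update rule gives $n(x)\ge N(x)/2\ge2$ for active pairs. With counts taken at the start of the episode, define
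$$X=\mathbb I\{\text{a rare pair is visited}\},\qquad Z=\sum_{h=1}^H\frac{\mathbb I\{x_h\text{ is active}\}}{N(x_h)}.$$
Both lie in $[0,1]$. Expectations below are conditional on the past.

In both models, redirect all rare pairs to a cost-free absorbing state. This lowers the true value by at most $H\,\mathbb EX$ and does not raise the planned value. Lemmas 5 and 6 give
$$V^\pi(f,p)-V^\pi(f,\tilde p)\le H\,\mathbb EX+16H\sqrt{128CL\,\mathbb EZ+\frac{64CL}{Sm}}.$$
The last term under the root is at most $\epsilon^2/(2^{11}H^2)$. Thus every mistake has

$$\mathbb EX>\frac{\epsilon}{2H}\quad\text{or}\quad\mathbb EZ>\frac{\epsilon^2}{2^{18}CLH^2}.\tag{5}$$

Summed over all episodes, $\sum X\le SA(N_0+1)$. If an active pair receives $t\le H\le N$ visits in an episode, it adds $t/N\le\log_2((N+t)/N)$ to $Z$. Hence $\sum Z\le SA\log_2(4SmH)$.

Any $U\in[0,1]$ satisfies $\mathbb Ee^{\mathbb EU/2-U}\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/2$,
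$$\sum\mathbb EU\le2\sum U+2\ln(4/\delta)\qquad\text{for both }U=X\text{ and }U=Z.$$
By (5), the number of mistakes is
$$\tilde{\mathcal O}\Big(m+\frac{SAH^2}{\epsilon}+\frac{SACH^2}{\epsilon^2}\Big).$$
Since $C\le S$, the last term dominates. ∎

### C. Technical Lemmas

#### 1) A sound planner cannot dismiss a useful arm

**Lemma 1.** *Consider a lone CMDP in which every policy that is not a mistake pulls $x$ with probability at least some $\nu>0$. Let $F$ be the event that, for some $n$, the planning problem determined by the first $n$ samples of $x$ has an optimal solution that avoids $x$. For a sound local planner, $\Pr(F)\le1/16$.*

*Proof.* Break ties by avoiding $x$ whenever possible. All other pairs have one successor, so the planning problem changes only when $x$ is visited. On $F$, the arm is therefore visited finitely often. By the conditional Borel–Cantelli lemma, almost surely on $F$ all but finitely many episodes are mistakes. Soundness gives the claim. ∎

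#### 2) What one row can learn

Let $\mu$ be uniform on $Y^n$, and let $\Lambda_v$ be the density of $p_v^{\otimes n}$ with respect to $\mu$. From (2),

$$\mathbb E_\mu\Lambda_v^2=(1+\alpha^2)^n\le e^{n\alpha^2}.\tag{6}$$

**Lemma 2.** *Let $2^{18}\le J\le e^{k/16}$ and $n=\lfloor\ln J/(2\alpha^2)\rfloor$. There are $u_1,\dots,u_J\in\{\pm1\}^k$ with $\langle u_i,u_{i'}\rangle\ge-k/2$ for all $i,i'$ and*
$$\mathrm{TV}\Big(\frac1J\sum_ip_{u_i}^{\otimes n},\ \frac1J\sum_ip_{-u_i}^{\otimes n}\Big)\le\frac1{16}.$$

*Proof.* Draw the $u_i$ independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $\binom J2e^{-k/8}<1/2$.

Let $\Phi=J^{-1}\sum_i(\Lambda_{u_i}-\Lambda_{-u_i})$. At each point of $Y^n$, the summands are independent and centered. By (6),
$$\mathbb E\,\mathbb E_\mu\Phi^2\le2e^{n\alpha^2}/J\le2J^{-1/2}.$$
The total variation distance equals $\mathbb E_\mu|\Phi|/2$, so its mean is at most $J^{-1/4}/\sqrt2\le1/32$. The second property thus fails with probability at most $1/2$, and some choice satisfies both. ∎

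**Lemma 3.** *Let $v$ be uniform. Let $\mathcal T\subseteq\{\pm1\}^k$ and $q\in\Delta_Y$ be computed from $n$ samples of $p_v$ and independent randomness. Then, for every $\theta>0$,*
$$\Pr(v\in\mathcal T,\ |\mathcal T|\le\theta2^k)\le\sqrt{\theta e^{n\alpha^2}},\qquad\Pr(\|q-p_v\|_1<\alpha/4)\le e^{n\alpha^2/2-k/16}.$$

*Proof.* If the samples were drawn from $\mu$, the first event would have probability at most $\theta$. The Cauchy–Schwarz inequality and (6) give the first bound.

For the second, let $\hat v(j)$ be the sign of $q(j,1)-q(j,-1)$, with ties resolved arbitrarily. Each coordinate where $\hat v$ and $v$ differ contributes at least $\alpha/k$ to $\|q-p_v\|_1$. Apply the first bound to the Hamming ball of radius $k/4$ around $\hat v$, which has at most $e^{-k/8}2^k$ points. ∎

#### 3) Optimal plans in the two-pass CMDP

**Lemma 4.** *Under the assumptions of Theorem 1(c), fix the sets $B(x)$. Suppose that $\phi$ has a unique maximizer $(x^*,r^*,q^*)$ among triples with $q\in B(x)$. There is $\eta_0>0$ such that, for $\eta\le\eta_0$, every optimal plan behaves as follows in the true CMDP.*

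*(i) It pulls $x^*$, and its expected total number of pulls is at most 3.*

*(ii) If $\|q^*-p_{x^*}\|_1<\alpha/4$, it pulls no other arm.*

*(iii) If $\|q^*-p_{x^*}\|_1\ge\alpha/4$, it violates the constraint by more than $\epsilon$.*

*Proof.* Write $p=p_{x^*}$, let $\phi^*$ be the maximal score, and put $\gamma=\epsilon/(10WK)$. Note that $K\gamma\le1/100$ and $0.9/K\le p(y)\le1.1/K$. By compactness, choose $\eta_0\le1$ so that every triple with score at least $\phi^*-3\eta_0$ has $(x,r)=(x^*,r^*)$ and $\|q-q^*\|_1\le\gamma$.

*The plan is legal.* A legal plan that always chooses $b=0$ has zero constraint cost. By convex duality, there is $\lambda\ge0$ such that every optimal plan maximizes
$$V^\pi(R,\tilde p)-\lambda\big(V^\pi(d,\tilde p)/W-1/4\big)$$
and satisfies complementary slackness. Apart from penalties, the total reward of any trajectory is at most $5H$ in absolute value. Evaluating the Lagrangian at the zero-cost plan gives $-5H+\lambda/4\le5H$, so $\lambda\le40H$.

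The Lagrangian problem is an unconstrained dynamic program whose controls are an action and a row. An optimal plan uses only maximizing controls wherever it has positive probability. From any legally reached state, a legal continuation earns at least $-45H$ in the reward $R-\lambda d/W$. An illegal move earns at most $-50H$. Hence the plan makes no illegal move.

*Both passes use $x^*$.* The second pass is worth $\phi^*$ from $\mathrm{wt}(y,0)$. From $\mathrm{wt}(y,1)$ it is worth
$$\max_{x,r,q}\big[\phi(x,r,q)+\eta(2+p_x(y)-q(y))\big]=:\phi^*+\eta(2+\hat e(y)),$$
where $\hat e(y)\in[-1,1]$. Every maximizer has score at least $\phi^*-3\eta$. Comparing it with $(x^*,r^*,q^*)$ gives $|\hat e(y)-(p(y)-q^*(y))|\le\gamma$.

The value of $\mathrm{ch}(y)$ is $\phi^*+\max\{0,\eta(2+\hat e(y))-\lambda\}$, which lies in $[\phi^*,\phi^*+3\eta]$. So the first pass also has score at least $\phi^*-3\eta$. Thus every planned pass uses $x^*$, $r^*$ and a row within $\gamma$ of $q^*$.

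*Claims (i) and (ii).* Transitions before the first pull are deterministic, so the first pull is $x^*$. Consider any arrival at an outcome after the first. If that state and step have positive planned probability, the policy moves to the sink. Otherwise it acts uniformly and moves to the sink with probability at least $1/2$. This proves (i).

Under the hypothesis of (ii), the row of every planned pass is within $\alpha/4+\gamma<0.9/K$ of $p$, because $K\le H/(10\ell)$. These rows therefore have full support, and the true trajectory never leaves the support of the plan. This proves (ii).

*Claim (iii).* Let $q$ be the planned row of the first pass, and put $e=p-q$. Then $|e(y)-\hat e(y)|\le2\gamma$. Let $W\beta_y$ be the true expected constraint cost given that the first outcome is $y$.

If $q(y)>0$, then $\beta_y$ is the probability of choosing $b=1$. With $\theta=\lambda/\eta-2$, optimality gives

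$$\beta_y=1\ \text{ if }e(y)>\theta+2\gamma,\qquad\beta_y=0\ \text{ if }e(y)<\theta-2\gamma.\tag{7}$$

If $q(y)=0$, the policy acts uniformly at $y$, so $\beta_y\ge1/2$.

If $\lambda=0$, the plan would always choose $b=1$ and be infeasible. Hence $\lambda>0$ and $\langle q,\beta\rangle=1/4$. The true violation is therefore $W\langle e,\beta\rangle$. Let $\bar\beta=K^{-1}\sum_y\beta_y$.

If $\bar\beta>3/8$, then
$$\langle e,\beta\rangle\ge0.9\cdot3/8-1/4>1/16\ge\|e\|_1/32.$$

Now suppose that $\bar\beta\le3/8$. Since $\langle q,\beta\rangle=1/4$, some $y$ has $\beta_y>0$ and $q(y)\ge1/(4K)$. By (7), $\theta\le0.85/K+2\gamma<0.9/K$. So $e(y)>\theta$ whenever $q(y)=0$. Put $\kappa=\min\{\bar\beta,1/8\}$. Using $\sum_ye(y)=0$, we obtain

$$\langle e,\beta\rangle=\sum_y(e(y)-\theta)(\beta_y-\bar\beta)\ge\kappa\sum_y|e(y)-\theta|-4K\gamma.$$

Indeed, a term with $|e(y)-\theta|\le2\gamma$ falls short of $\kappa|e(y)-\theta|$ by at most $4\gamma$. In every other term the two factors have the same sign, and the second has size at least $\kappa$.

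It follows that $1.1\bar\beta\ge\langle p,\beta\rangle\ge0.21$, so $\kappa=1/8$. Also $K|\theta|\le\sum_y|e(y)-\theta|$, which gives $\|e\|_1\le2\sum_y|e(y)-\theta|$. In both cases, then, $\langle e,\beta\rangle\ge\|e\|_1/32-4K\gamma$. Since $\|e\|_1\ge\alpha/4-\gamma$, the violation is at least
$$W(\alpha/128-5K\gamma)=3\epsilon/2.\qquad∎$$

#### 4) Difference between true and planned costs

Write $\mathsf h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Recall that $\|p-q\|_1\le2\mathsf h(p,q)$.

**Lemma 5.** *For $n\ge2$, any two members $p,q$ of the UC-CFH set $B_n(x)$ satisfy $\mathsf h^2(p,q)\le64CL/n$.*

*Proof.* Fix $y$ and suppose that $t=|\sqrt{q(y)}-\sqrt{\bar p(y)}|>0$. Divide the defining inequality by $\sqrt{q(y)}+\sqrt{\bar p(y)}$, which is at least $\max\{t,\sqrt{\bar p(y)}\}$. This gives $t\le\sqrt{2L/n}+5L/(nt)$, so $t\le4\sqrt{L/n}$. The same holds for $p$. Apply the triangle inequality and sum over at most $C$ successors. ∎

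**Lemma 6.** *For any policy $\pi$, costs $f\in[0,1]$ and kernels $p,\tilde p$, let $U=\mathbb E^{\pi,p}\sum_h\mathsf h^2(p(\cdot|x_h),\tilde p_h(\cdot|x_h))$. Then $|V^\pi(f,p)-V^\pi(f,\tilde p)|\le16H\sqrt U$.*

*Proof.* We may assume that $U\le1$. Let $\tilde V_h$ and $\tilde Q_h$ be the value functions of $\pi$ under $\tilde p$. With expectations under $(\pi,p)$ and rows evaluated at $x_h$, put
$$\Delta=\mathbb E\sum_h|(p-\tilde p_h)\tilde V_{h+1}|,\qquad\Sigma=\mathbb E\sum_h\mathrm{Var}_p(\tilde V_{h+1}).$$
Telescoping the Bellman equations bounds the value difference by $\Delta$. Center $\tilde V_{h+1}$ under $p$, and use the identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. The Cauchy–Schwarz inequality gives $\Delta\le2\sqrt{U\Sigma}+HU$.

Shifting the time index and applying Jensen's inequality gives
$$\Sigma\le\mathbb E\sum_h\big[\tilde Q_h(x_h)^2-(p\tilde V_{h+1})^2\big]\le2H(H+\Delta).$$
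Hence $\Delta\le2\sqrt2H\sqrt U+\Delta/2+5HU$, and so $\Delta\le16H\sqrt U$. ∎

## VI. Conclusions

We determined the dependence on the number of successors for optimistic linear programming with locally built sets. The factor $C^2$ in the guarantee of UC-CFH can be replaced by $C$ without changing the algorithm. No local planner does better uniformly in the number of constraints.

Each lower bound has its own limit. Part (a) reaches the factor $C$ only with exponentially many constraints in $C$. Part (b) relies on soundness in CMDPs with no strictly feasible policy. Part (c) needs only one constraint, but relies on solving the LP exactly. Together they show that a guarantee free of both $C$ and $I$ must come from outside this family, for example from sharing a dual variable or a value function across pairs when measuring uncertainty.
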